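# Fixed-b Asymptotics for Least Squares Vector Autoregressions with an Application to Cointegrating Polynomial Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Cholesky approach estimates a long-run covariance matrix by fitting a VAR($q$) to $n$ series by least squares. Its existing theory requires $q$ to be negligible relative to the sample size $T$. We derive the limit of the implied long-run precision matrix when $q/T\to b$, for every $0<b<1/(n+1)$. For larger $b$ than $1/(n+1)$ the estimator does not exist. The errors are a short-memory linear process with i.i.d. innovations, four moments and a nonsingular spectral density, and they may be replaced by residuals from trending regressions. The limit is an explicit functional of the limiting partial sum process alone. For observed errors it is positive definite and not constant. As an application, we obtain a Wald statistic for a single cointegrating polynomial regression with an endogenous regressor. Its limit is pivotal although no nuisance parameter is estimated consistently. Simulated critical values give exact asymptotic size if an arbitrarily small fixed fraction of the residuals is left out of the VAR.

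**JEL Classification:** C12, C13, C32

**Keywords:** Cointegrating Polynomial Regression, Fixed-b Asymptotics, Long-run Covariance, Modified Cholesky Decomposition, Vector Autoregression

## 1 Introduction

Long autoregressions are a standard way to estimate long-run covariances (Berk, 1974; Lewis and Reinsel, 1985; den Haan and Levin, 1997). The same regressions supply the modified Cholesky factors of an inverse autocovariance matrix (Pourahmadi, 1999; Ing, Chiou and Guo, 2016). Lin and Reuvers (2019) use both facts for inference in cointegrating polynomial regressions (CPRs). Their theory assumes $q^3/T\to0$ and treats the estimated long-run covariance as known in the limit. They find that the confidence intervals are too short, and they call for more accurate standard errors. In their application every lag adds twelve regressors to a VAR with 145 observations.

For kernel and series estimators, the usual response is fixed-$b$ asymptotics, which retains the sampling error of the variance estimator in the limit. See Kiefer and Vogelsang (2005) and Zhang and Shao (2013), and, for cointegrating regressions, Vogelsang and Wagner (2014) and Hwang and Sun (2025). Those estimators are continuous functionals of partial sums. The autoregressive estimator has no such representation. It inverts a matrix of dimension proportional to $T$, whose smallest eigenvalue tends to zero even for scalar Gaussian white noise (Onatski and Kargin, 2024).

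The idea of a VAR order proportional to $T$ is due to Sun and Kaplan (2012), whose working paper considers the Yule–Walker estimator and proposes an $F$ approximation. We know of no limit theorem in this regime for the least squares estimator of Berk (1974) and Lin and Reuvers (2019). Its moment matrix is not Toeplitz, and the fitted polynomial need not be stable.

We make three contributions. First, we obtain this limit theorem in every fixed dimension, for every lag sequence with $q/T\to b\in(0,1/(n+1))$. Second, we show that the limit is nonsingular and random when the errors are observed. Third, we construct an asymptotically pivotal Wald statistic for a single CPR.

Several ideas in the proofs are borrowed.

- Representing omitted observations by impulse regressors comes from signal processing (Porat, Friedlander and Morf, 1982).
- The kernel identities for matrix orthogonal polynomials are classical (Delsarte, Genin and Kamp, 1978).
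- Bessonov and Denisov (2021) relate boundary values of scalar orthogonal polynomials to their behaviour just inside the disc.
- Pairing a deterministic regularity bound with a variance inequality is familiar from stochastic homogenization (Gloria and Otto, 2011).
- Nets combined with small-ball probabilities are a standard route to smallest singular values (Rudelson and Vershynin, 2009).

Section 2 introduces the model. Section 3 contains the asymptotic theory and the test, and Section 4 concludes. The proofs are in the Appendices.

Some words on notation. The constants $C,c>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $[a]$ for the integer part, $^*$ for the conjugate transpose and $\preceq$ for the Loewner order. Weak convergence is denoted by $\Rightarrow$, and $\mathcal B$ is a standard Brownian motion.

## 2 The Model

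Let $\hat\xi_1,\dots,\hat\xi_T$ be $n$-dimensional observations or residuals. Define
$$
\big(\hat A_1(q),\dots,\hat A_q(q)\big)=\arg\min_{\Theta_1,\dots,\Theta_q}\sum_{t=q+1}^T\Big|\hat\xi_t-\sum_{i=1}^q\Theta_i\hat\xi_{t-i}\Big|^2 .
$$
Let $\hat S(q)$ be the residual covariance matrix with divisor $T-q$, and let $\hat{\mathcal A}_q(z)=I_n-\sum_{i=1}^q\hat A_i(q)z^i$. We study the long-run precision estimator
$$
\hat H_q=\hat{\mathcal A}_q(1)'\,\hat S(q)^{-1}\hat{\mathcal A}_q(1).\tag{2.1}
$$
Its inverse $\hat\Omega_q$ is the long-run covariance estimator in Section 3.3 of Lin and Reuvers (2019).

**Assumption 1 (Error Process).** *We have $\xi_t=\sum_{i\ge0}C_ie_{t-i}$, where the vectors $e_t$ are i.i.d. with mean zero, identity covariance and $E|e_t|^4<\infty$. Moreover, $\sum_i i\|C_i\|<\infty$, and $\mathcal C(z)=\sum_iC_iz^i$ has rank $n$ for $|z|=1$.*

**Assumption 2 (Residuals).** *We have $\hat\xi_t=\xi_t+\rho_t$, where for some $\kappa\in(0,1/2]$*
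$$
\max_{|j|\le T/2}(1+|j|)^{\kappa}\Big|T^{-1/2}\sum_{t=1}^T\rho_te^{2\pi\mathrm ijt/T}\Big|=O_p(1).
$$
*Moreover, $X_T(r)=T^{-1/2}\sum_{t\le rT}\hat\xi_t\Rightarrow X(r)$ on $[0,1]$, for a continuous process $X$.*

**Assumption 3 (Lag Order).** *$q/T\to b\in(0,1/(n+1))$.*

Assumption 1 is implied by Assumption 1 of Lin and Reuvers (2019). If $\rho_t=0$, then Assumption 2 holds with $X=\Omega^{1/2}\mathcal B$, where $\Omega=\mathcal C(1)\mathcal C(1)'$. If $b>1/(n+1)$, each equation eventually has more regressors than observations. Assumption 3 therefore omits only the endpoints of the feasible range.

**Example 1.** Suppose $\rho_t=T^{-1/2}h_T(t/T)$, where the supremum norm and the $\kappa$-Hölder seminorm of $h_T$ are $O_p(1)$. This is the form of the estimation error in regressions on polynomial trends and powers of integrated variables. For $j\neq0$, put $z=e^{2\pi\mathrm ij/T}$ and $m=[T/(2|j|)]$. Then $|1-z^m|\ge\sqrt2$. Shifting the summation index gives
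$$
(1-z^m)\sum_th_T(t/T)z^t=O_p\big(m+T(m/T)^\kappa\big)
$$
uniformly in $j$. The bound in Assumption 2 follows.

## 3 Asymptotic Theory

### 3.1 The Fixed-b Limit

For a smooth $(1\times n)$ function $g$ with compact support in $(0,b)$, define
$$
\mathcal E_X(g)=\frac1{1-b}\int_b^1\Big(\int_0^1g(r-s)\,dX(s)\Big)^2dr .
$$
The inner integral is defined through integration by parts. For $\lambda>0$ and $u=(u_0',u_1')'\in\mathbb R^{2n}$, let
$$
u'\begin{bmatrix}\mathcal K_{00}^\lambda&\mathcal K_{01}^\lambda\\ \mathcal K_{10}^\lambda&\mathcal K_{11}^\lambda\end{bmatrix}u
=\sup_g\Big\{2\int_0^bg(s)\big(u_0+e^{-\lambda s}u_1\big)ds-\mathcal E_X(g)\Big\},\tag{3.1}
$$
where the block matrix $\mathcal K^\lambda$ is symmetric. Put $\mathcal H^\lambda_X=\frac\lambda2\mathcal K_{01}^\lambda(\mathcal K_{11}^\lambda)^{-1}\mathcal K_{10}^\lambda$.

**Theorem 1 (Fixed-b Limit of the Least Squares Estimator).** *Let Assumptions 1–3 hold. For each $\lambda$, the matrix $\mathcal K^\lambda$ is almost surely finite. As $\lambda\to\infty$, $\mathcal H_X^\lambda$ converges in probability to a limit $\mathcal H_X$, and*
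$$
\hat H_q\Rightarrow\mathcal H_X\qquad\text{as }T\to\infty .
$$
*The convergence is joint with $X_T$ and with any statistic that converges jointly with $X_T$. For every nonsingular $M$, we have $\mathcal H_{MX}=(M')^{-1}\mathcal H_XM^{-1}$.*

The short-run dynamics and the innovation distribution thus enter only through $X$. As a check on the normalization, replacing $\mathcal E_X(g)$ by its population counterpart $\int g\Omega g'$ gives $\mathcal H_X^\lambda\to\Omega^{-1}$.

**Remark 1.** The difficulty is that $\hat{\mathcal A}_q(1)$ depends on the data at all frequencies. The least squares problem has four boundaries: the first lag, the last lag, the first observation and the last observation. Lemma 3 shows that the first lag decouples from the other three at every scale between one observation and a small fraction of the sample. The errors are summable over dyadic scales. This links $\hat H_q$ to the low-frequency quantity (3.1).

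### 3.2 Nonsingularity

A least squares autoregression can have a unit root, so the invertibility of $\mathcal H_X$ needs a proof.

**Theorem 2 (Nonsingularity and Inconsistency).** *Let $0<b<1/(n+1)$.*

*(a) The matrix $\mathcal H_{\mathcal B}$ is almost surely positive definite, and it is not almost surely constant. Hence, under Assumptions 1 and 3 with $\rho_t=0$, $\hat\Omega_q$ is inconsistent and $\hat\Omega_q\Rightarrow\Omega^{1/2}\mathcal H_{\mathcal B}^{-1}\Omega^{1/2}$.*

*(b) If the law of $X$ is absolutely continuous with respect to that of a nonsingular Brownian motion, then $\mathcal H_X$ is almost surely positive definite.*

### 3.3 Inference in Cointegrating Polynomial Regressions

Consider one equation of the system in Lin and Reuvers (2019):
$$
y_t=Z_t'\beta+u_t,\qquad Z_t=(1,t,\dots,t^d,x_t,\dots,x_t^s)',\qquad \Delta x_t=v_t,\quad x_0=0 .
$$
We use the integrated modified OLS estimator (Vogelsang and Wagner, 2014; Frondel, Grabarczyk and Wagner, 2016). It regresses $\sum_{i\le t}y_i$ on $\sum_{i\le t}Z_i$ and $x_t$, and $\hat\beta$ is the coefficient on the former. Write $\hat\beta=\sum_tc_ty_t$, where the weights depend only on the regressors, and put $\hat V=\sum_tc_tc_t'$.

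Fit the VAR($q$) to $(y_t-Z_t'\hat\beta,\,v_t)'$ for $t\le T_1=[\tau T]$. Let $\hat H_{11}$ be the upper left entry of (2.1). For a selection matrix $R$ of full row rank, we test $H_0:R\beta=r_0$ with
$$
\mathcal W=\hat H_{11}\,(R\hat\beta-r_0)'(R\hat VR')^{-1}(R\hat\beta-r_0).
$$

**Theorem 3 (Pivotal Wald Test).** *Let $(u_t,v_t)'$ satisfy Assumption 1. Let $\tau\in(0,1]$ and $q/T_1\to b\in(0,1/3)$, and let $H_0$ hold.*

*(a) We have $\mathcal W\Rightarrow\mathcal W_\infty$. The law of $\mathcal W_\infty$ depends only on $(d,s,R,b,\tau)$ and has no atoms in $(0,\infty)$.*

*(b) Suppose $\tau<1$. Then $\mathcal W_\infty>0$ almost surely. Let $c_\alpha$ be the $(1-\alpha)$-quantile of the statistic when $(u_t,v_t)'$ is i.i.d. $N(0,I_2)$, for the same $T$, $T_1$ and $q$. Then $P(\mathcal W>c_\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

**Remark 2.** For $\tau=1$ we have not excluded an atom of $\mathcal W_\infty$ at zero. By part (a), the size result then holds for every $\alpha<P(\mathcal W_\infty>0)$.

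## 4 Conclusion

The least squares autoregressive estimator of a long-run precision matrix has a fixed-$b$ limit throughout the interior of its feasible range. The limit depends only on the partial sum process, so the sampling error of the VAR can be built into critical values. We have not treated lag orders with $q/T\to0$, data-dependent lag orders, or the GLS estimator whose filter itself has length proportional to $T$. We also make no claim about finite-sample performance.

## Appendix A: Proofs of Main Theorems

### A.1 A Block Toeplitz Embedding

Put $\nu=n+1$ and $k=q+1$. For $j\in\mathbb Z_T$, let $z_j=e^{2\pi\mathrm ij/T}$ and let $|j|$ be the distance to zero in $\mathbb Z_T$. Define
$$
\tilde e_j=T^{-1/2}\sum_{t=1}^Te_tz_j^t,\qquad
\zeta_j=\begin{bmatrix}\mathcal C(z_j)\tilde e_j\\1\end{bmatrix},\qquad
\hat\zeta_j=\begin{bmatrix}T^{-1/2}\sum_t\hat\xi_tz_j^t\\1\end{bmatrix}.
$$
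Since $\sum i\|C_i\|<\infty$, the Fourier transform of $\xi_t$ differs from $\mathcal C(z_j)\tilde e_j$ by $O_p(T^{-1/2})$, uniformly in $j$. Hence
$$
\max_j(1+|j|)^\kappa|\hat\zeta_j-\zeta_j|=O_p(1).\tag{A.1}
$$
Let $\mathcal T=\{\max_{1\le t\le T}|e_t|\le T^{1/3}\}$, so that $P(\mathcal T)\to1$. For Gaussian $e_t$, let $\mathcal T$ be the whole sample space. Bernstein's inequality gives
$$
P(\mathcal T,\ |\zeta_j|>x)\le Ce^{-cx^2},\qquad x\le T^{1/6}.\tag{A.2}
$$
In particular, $\max_j(1+|j|)^{-\varepsilon}|\zeta_j|=O_p(1)$ for every $\varepsilon>0$.

Let $\mathcal P_t$ be the space of $(1\times\nu)$ complex polynomials of degree less than $t$, and write $p_j=p(z_j)$. For positive semidefinite matrices $W=(W_j)$ and positive numbers $\omega=(\omega_j)$, set
$$
\|p\|_W^2=\frac1T\sum_jp_jW_jp_j^*,\qquad \|p\|_\omega^2=\frac1T\sum_j\frac{|p_j|^2}{\omega_j}.
$$
Let $\Gamma_t$ be the Gram matrix of $\|\cdot\|_W$ on $\mathcal P_t$. Let $V(z)=(I_\nu,zI_\nu,\dots,z^{t-1}I_\nu)'$ and $K_t(z,w)=V(z)^*\Gamma_t^{-1}V(w)$. Then $u^*K_t(z,z)u=\sup_{p\in\mathcal P_t}|p(z)u|^2/\|p\|_W^2$.

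Multiplication by $z$ is an isometry. Let the rows of $F_t$ and $B_t$ be orthonormal bases of $\mathcal P_{t+1}\ominus z\mathcal P_t$ and $\mathcal P_{t+1}\ominus\mathcal P_t$, respectively. Then
$$
K_{t+1}(z,w)=K_t(z,w)+B_t(z)^*B_t(w)=\bar zwK_t(z,w)+F_t(z)^*F_t(w).\tag{A.3}
$$
For $|w|=1$, it follows that $B_t(w)$ is a unitary matrix times $F_t(w)$. We also define
$$
E_j(m)=T^{-1}\|K_k(z_j,z_j)-K_{k-m}(z_j,z_j)\| .
$$

The data weights are $\hat W_j=\hat\zeta_j\hat\zeta_j^*$. By Parseval's identity, $\|p\|^2_{\hat W}$ is the mean square of the circular convolution of $p$ with $(\hat\xi_t',\sqrt T\,1\{t\equiv0\})'$. Lags $1,\dots,q$ of the last channel are dummies for the observations $1,\dots,q$. Projecting on $z\mathcal P_q$ therefore reproduces the least squares VAR.

We take $F_q$ and $B_q$ real, and obtain $F_q$ by Gram–Schmidt with the impulse channel last. Then $F_q(0)$ is block lower triangular, and
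$$
\hat H_q=(1-q/T)\,F_q^{11}(1)'F_q^{11}(1).\tag{A.4}
$$
The superscript $11$ denotes the upper left $(n\times n)$ block.

### A.2 Auxiliary Results

Fix $\eta\in(0,b/4)$ with $\nu(b+3\eta)<1$, and write $\mathcal P^{(a)}=\mathcal P_{[(b+a\eta)T]}$. The following lemmas are proved in Appendix B. The first is deterministic.

**Lemma 1 (Kernel Inequalities).**

*(a) Suppose $\|p\|_\omega\le\|p\|_W$ on $\mathcal P^{(1)}$. For $1\le L\le T$, put*
$$
D(j,L)=\sum_i(\omega_i+\|W_i\|)\frac{L}{L^2+|i-j|^2}.
$$
*If $bT/2\le t\le(b+\eta)T$, $r=1-L/T$ and $z=rz_j$, then*
$$
\frac{c}{D(j,L)}I\preceq(1-r^2)K_t(z,z)\preceq CD(j,L)I,\qquad \frac c{D(j,1)}I\preceq \frac{K_t(z_j,z_j)}T\preceq\omega_jI .
$$

*(b) Let $|w|=1$ and $z=(1-1/m)w$. Suppose $K_{t+2m}(z,z)\preceq\Delta K_t(z,z)$. With all unmarked kernels evaluated at $(w,w)$,*
$$
K_{t+2m}-K_{t+m}\preceq(1-e^{-C\Delta})(K_{t+2m}-K_t),
$$
$$
K_{t+m}-K_t\preceq e^{C\Delta}K_t(w,z)K_t(z,z)^{-1}K_t(z,w).
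$$

*(c) If $|z|\le1$ and $C/|z-z_j|\le m\le k$, then $\|K_k(z,z_j)\|^2\le16\,T\,\|K_k(z,z)\|\,E_j(m)$.*

**Lemma 2 (Lower Bound on the Moment Matrix).** *Let Assumptions 1–3 hold. There are random weights $\omega_j\ge1$ with $\sup_{T,j}E[\omega_j^a1_{\mathcal T}]<\infty$ for all $a$, and there is $A_T=O_p(1)$, such that*
$$
\|p\|_\omega\le A_T\|p\|_{\hat W}\qquad\text{on }\mathcal P^{(1)} .
$$
*Moreover, for $p\in\mathcal P^{(1)}$ and positive integers $s,h$ with $sh\le\eta T/2$,*
$$
\|p\|_\omega\le C\,2^{2s+T/h}\,\big\|p\cdot\big((1-z^h)/2\big)^s\big\|_\omega.\tag{A.5}
$$

From now on, $\Gamma=\Gamma_k$. For $r\in[0,1)$, let $V_1(r)$ consist of the first $n$ columns of $V(r)$, and let $V_2(r)$ be its last column. Let $V_3(r)=r^{k-1}V(1/r)$, a polynomial in $r$. Put $N_{aa'}(r,s)=V_a(r)^*\Gamma^{-1}V_{a'}(s)$ and
$$
\varrho(r,s)=\max_{a\ne a'}\big\|N_{aa}(r,r)^{-1/2}N_{aa'}(r,s)N_{a'a'}(s,s)^{-1/2}\big\|\le1 .
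$$

**Lemma 3 (The Boundaries Decouple).** *Let Assumptions 1–3 hold, and use the data weights. There is $c>0$ with the following property. For each $\gamma>0$, there are a constant $M$ and events $\mathcal A_T$ with $\liminf P(\mathcal A_T)\ge1-\gamma$ such that*
$$
E[\varrho(r,s)1_{\mathcal A_T}]\le M\lambda^{-c}
$$
*whenever $\lambda\geq1$ and both $T(1-r)$ and $T(1-s)$ lie in $[\lambda,2\lambda]$.*

### A.3 Proof of Theorem 1

*Step 1: Reduction to low frequencies.* Let $\Phi_L(z)$ stack $F_q(z)$ on top of $zB_q(z)$. Let $\Phi_1$ consist of its first $n$ columns and let $\Phi_2$ be its last column. Put $\Phi_3(z)=z^k\Phi_L(1/z)$ and $J=\operatorname{diag}(I_\nu,-I_\nu)$. By (A.3),
$$
(1-\bar zw)K_k(z,w)=\Phi_L(z)^*J\Phi_L(w).
$$
Hence $\Phi_a(r)'J\Phi_{a'}(s)=\gamma_{aa'}N_{aa'}(r,s)$. Here $\gamma_{aa'}=1-rs$ if $a,a'\le2$, and $\gamma_{33}=rs-1$. In the remaining cases, $\gamma_{aa'}=\pm(s-r)$.

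Normalize $\Psi_a(r)=\Phi_a(r)[(1-r^2)N_{aa}(r,r)]^{-1/2}$, and form the square matrix $\Psi=[\Psi_1,\Psi_2,\Psi_3]$. Let $\mathcal O$ be the group of block diagonal orthogonal matrices with block sizes $(n,1,\nu)$.

Suppose $1\le(1-s)/(1-r)\le2$, and let $\delta'=\varrho(r,r)+\varrho(r,s)+\varrho(s,s)$ be small. Both $\Psi(r)'J\Psi(r)$ and $\Psi(s)'J\Psi(s)$ equal $J+O(\delta')$. The matrix $\Psi(r)'J\Psi(s)$ has off-diagonal blocks $O(\delta')$, and its diagonal blocks are bounded by the Cauchy–Schwarz inequality.

Thus $\Psi(s)=\Psi(r)G$, where $G$ is a bounded block diagonal matrix plus $O(\delta')$. Also $G'JG=J+O(\delta')$. Therefore $G$ is within $O(\delta')$ of $\mathcal O$.

At the origin, $[\Phi_1,\Phi_2,\Phi_3]$ is block diagonal, with blocks $F_q(0)$ and the leading coefficient of $B_q$. Since $F_q(0)$ is block triangular, $\Psi(0)$ is within $O(\varrho(0,0))$ of $\mathcal O$.

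Now chain along $1-r_i=\min\{1,2^i(1-r)\}$ until $r_i=0$. Let $\delta$ be the sum of the corresponding $\delta'$. If $\delta$ is small, then $\Psi(r)$ is within $O(\delta)$ of $\mathcal O$. By Lemma 3,
$$
E[\delta1_{\mathcal A_T}]\le CM\{T(1-r)\}^{-c}.
$$

Multiply $\Phi_L(1)u$ on the left by $\Psi_a(r)'J$ for $a=1,2$, and use $|B_q(1)u|=|F_q(1)u|$. This gives
$$
\sqrt{\frac{1-r}{1+r}}\begin{bmatrix}N_{11}(r,r)&0\\0&N_{22}(r,r)\end{bmatrix}^{-1/2}K_k(r,1)u
=\begin{bmatrix}O_1&0\\0&\pm1\end{bmatrix}F_q(1)u+O\big(\delta|F_q(1)u|\big),\tag{A.6}
$$
with $O_1$ orthogonal.

Take $r=e^{-\lambda/T}$. For fixed $\lambda$, the left side is $O_p(1)$, by Cauchy–Schwarz and $K_k(1,1)=O_p(T)$. Taking $\lambda$ large shows that $F_q(1)=O_p(1)$. Define
$$
\hat H^\lambda=(1-q/T)\,\frac{1-r}{1+r}\,K_k^{11}(1,r)K_k^{11}(r,r)^{-1}K_k^{11}(r,1).
$$
Then (A.4) and (A.6) imply, for every $\varepsilon>0$,
$$
\lim_{\lambda\to\infty}\limsup_{T\to\infty}P\big(\|\hat H_q-\hat H^\lambda\|>\varepsilon\big)=0.\tag{A.7}
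$$

*Step 2: Continuity in the lag order.* Fix $j$. By Lemmas 1(a) and 2, Lemma 1(b) applies at $w=z_j$ and $t=k-2m$ for every dyadic $m\le\eta T/2$. It does so with $\Delta\le O_p(1)D(j,T/m)^2$, where the $O_p(1)$ factor does not depend on $m$. By (A.1), we may compute $D$ with $|\zeta_i|^2$ in place of $\|\hat W_i\|$. It then has bounded mean on $\mathcal T$.

By Markov's inequality, with probability close to one, $\Delta$ is below a fixed constant for at least half of any given collection of dyadic scales. Iterating Lemma 1(b) yields
$$
\lim_{\gamma\to0}\limsup_{T\to\infty}P\big(E_j([\gamma T])>\varepsilon\big)=0.\tag{A.8}
$$

Fix $\lambda$ and $u$. Let $f:\mathbb R\to\mathbb R^\nu$ be smooth and 1-periodic, with last component zero. Require its first $n$ components to equal $u_0+e^{-\lambda s}u_1$ in a neighbourhood of $[0,b+\eta]$. For $p=\sum_tp_{[t]}z^t$, write
$$
\phi_T(p)=\sum_tp_{[t]}f(t/T)=\sum_jp_j\hat f_j^T,\qquad |\hat f_j^T|\le C(1+|j|)^{-4}.
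$$
Define
$$
Y_T(t)=\sup_{p\in\mathcal P_t}\Big\{2\operatorname{Re}\phi_T(p)-\sum_j|p_j\hat\zeta_j|^2\Big\}.
$$
Then $Y_T(k)$ is the quadratic form in $u$ of the matrix with blocks $T^{-1}K_k^{11}(z,w)$, $z,w\in\{1,r\}$. By the triangle inequality,
$$
Y_T(k)-Y_T(k-m)\le\Big(\sum_j|\hat f_j^T|E_j(m)^{1/2}\Big)^2 .
$$
Since $E_j(m)\le A_T^2\omega_j$, (A.8) also holds for $Y_T(k)-Y_T(k-[\gamma T])$.

*Step 3: The limit for fixed $\lambda$.* By (A.1), (A.2) and Lemma 2, there is a tight function $A'_T$ of the data such that
$$
|\hat\zeta_j|\le A_T'(1+|j|),\qquad \sum_j\frac{|p_j|^2}{1+|j|}\le A'_T\sum_j|p_j\hat\zeta_j|^2\quad\text{on }\mathcal P^{(1)} .
$$
Along a subsequence, pass to a Skorokhod representation in which $X_T\to X$ uniformly and $A_T'$ converges. Then $\hat\zeta_j\to\zeta_j^X=(\int e^{2\pi\mathrm ijs}dX(s)',1)'$ for each $j$.

For a smooth $(1\times\nu)$ function $g$ with compact support in $(0,b)$, put $G_j=\int g(s)e^{2\pi\mathrm ijs}ds$. Let
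$$
Y=\sup_g\Big\{2\int gf-\sum_{j\in\mathbb Z}|G_j\zeta_j^X|^2\Big\}.
$$
Apply Parseval's identity and optimize over the last component of $g$, which removes the interval $(0,b)$. This shows that $(1-b)Y$ equals (3.1).

The test polynomials $p_{[t]}=T^{-1}g(t/T)$ give $\liminf Y_T(k)\ge Y$. In particular, $Y$ is finite.

Conversely, take the real maximizers for $Y_T(k-[\gamma T])$. They have bounded $\sum_j|p_j|^2/(1+|j|)$. Along a further subsequence, $p_j\to G_j$ for every $j$. The limits are the Fourier coefficients of a distribution supported in $[0,b-\gamma]$. The linear term converges, and Fatou's lemma applies to the quadratic term.

Convolving this distribution with a smooth probability density on $(0,\gamma')$, $\gamma'<\gamma$, gives an admissible $g$. The convolution does not increase the quadratic term, and its effect on the linear term vanishes as $\gamma'\to0$. Therefore $\limsup Y_T(k-[\gamma T])\le Y$.

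Together with Step 2, this gives $Y_T(k)\to Y$ in probability. It is immediate from (3.1) that $\mathcal K_{11}^\lambda$ is positive definite. Since $T(1-r)/(1+r)\to\lambda/2$, we obtain $\hat H^\lambda\Rightarrow\mathcal H_X^\lambda$. This holds jointly for finitely many $\lambda$, and jointly with any statistic included in the representation.

By (A.7), $\mathcal H_X^\lambda$ is Cauchy in probability, and $\hat H_q$ converges weakly to its limit. Equivariance follows by substituting $gM$ for $g$ in (3.1). ∎

### A.4 Proof of Theorem 2

By Theorem 1, we may take $\hat\xi_t=e_t$ i.i.d. $N(0,I_n)$. Put $\mathbb A(z)=F_q(0)^{-1}F_q(z)$. Its upper left block is $\hat{\mathcal A}_q(z)$.

By Lemmas 1(a) and 2, the matrices $F_q(0)'F_q(0)=K_k(0,0)$ and $\mathsf k=T^{-1}K_q(1,1)$ are $O_p(1)$, and so are their inverses. In particular, $\hat S(q)$ and its inverse are $O_p(1)$.

*Step 1: $\mathbb A(1)$ and its inverse are $O_p(1)$.* We already know that $F_q(1)=O_p(1)$. Fix a large $\lambda$ and put $m=[T/\lambda]$. Lemma 2 with $s=1$ and $h=m$ gives
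$$
T\|p\,(1-z^m)\|^2_{\hat W}\ge|p(1)|^2/O_p(1)\qquad\text{on }\mathcal P_k.\tag{A.9}
$$
For a unit vector $u$, let $p\in\mathcal P_k$ maximize $2\operatorname{Re}p(1)u-\|p\|_{\hat W}^2$. Then $p(1)u=u'K_k(1,1)u\ge T/O_p(1)$.

The polynomial $p(1+z^m)/2$ has the same value at one. Its squared norm is smaller by $\|p(1-z^m)/2\|_{\hat W}^2$. Hence
$$
K_{k+m}(1,1)-K_k(1,1)\succeq T I/O_p(1).
$$
Combine the second inequality of Lemma 1(b) with (A.6) at $r=1-1/m$. This gives $F_q(1)^{-1}=O_p(1)$.

*Step 2: Shifting the sample mean.* Adding $T^{-1/2}x$ to every observation changes only $\zeta_0$, which becomes $\zeta_0^x=\zeta_0+(x',0)'$. Put $\Xi=\zeta_0^x\zeta_0^{x\prime}-\zeta_0\zeta_0'$. The normal equations give
$$
\mathbb A^x(1)=\mathbb A(1)(I+\Xi\mathsf k)^{-1}.
$$
They also give $\hat S^x(q)-\hat S(q)=O_p(1/T)$ for fixed $x$.

Let $v$ be the last column of $\mathbb A(1)^{-1}$, and let $\pi$ consist of the first $n$ entries of $\mathsf kv$. The last row of $\Xi$ is $(x',0)$. With Cramer's rule, we get
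$$
v_\nu^x=v_\nu+x'\pi,\qquad \det\hat{\mathcal A}_q(1)=v_\nu\det\mathbb A(1).
$$
Given the other frequencies, $v_\nu$ is thus an affine function of $\tilde e_0\sim N(0,I_n)$ with slope $\pi$. It follows that $P(|v_\nu|\le\varepsilon,|\pi|\ge c)\le\varepsilon/c$.

Moreover, $v'\mathsf kv\le|v|(\|\mathsf k\||v_\nu|+|\pi|)$, so $|v_\nu|+|\pi|\ge1/O_p(1)$. Hence $1/v_\nu=O_p(1)$ and $\hat H_q^{-1}=O_p(1)$. This proves that $\mathcal H_{\mathcal B}$ is positive definite.

*Step 3: The limit is not constant.* The multiplier in (A.9) vanishes at $z_0$ and is bounded by two. This implies $\mathsf k^{-1}-\zeta_0\zeta_0'\succeq I/O_p(1)$. Therefore
$$
\det(I+\Xi\mathsf k)=\det\mathsf k\,\det\big(\mathsf k^{-1}-\zeta_0\zeta_0'+\zeta_0^x\zeta_0^{x\prime}\big)\ge|\zeta_0^x|^2/O_p(1),
$$
uniformly in $x$. Consequently, $\det\hat{\mathcal A}_q^x(1)/\det\hat{\mathcal A}_q(1)=O_p(1/|x|)$ for large $|x|$.

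If $\mathcal H_{\mathcal B}$ were constant, contiguity of the shifted sample would force the square of this ratio to tend to one for every $x$. This is a contradiction, and (a) follows.

Part (b) follows from equivariance, because convergence in probability is preserved under an absolutely continuous change of law. ∎

### A.5 Proof of Theorem 3

Put $u_t^+=u_t-\Omega_{uv}\Omega_{vv}^{-1}v_t$. Since $\sum c_tZ_t'=I$ and $\sum c_tv_t=0$, we have $\hat\beta-\beta=\sum c_tu_t^+$. Subtracting a multiple of the second series from the first leaves $\hat H_{11}$ unchanged. Under $H_0$, $\mathcal W$ is also invariant to rescaling $u_t^+$ and $x_t$. We may therefore assume that $\Omega=I_2$, with limiting Brownian motion $(\mathcal B_1,\mathcal B_2)'$.

Define
$$
G_T=T^{-1/2}\operatorname{diag}(1,\dots,T^{-d},T^{-1/2},\dots,T^{-s/2}),
$$
$$
\mathcal J(r)=\big(1,\dots,r^d,\mathcal B_2(r),\dots,\mathcal B_2^s(r)\big)',\qquad f(r)=\Big(\int_0^r\mathcal J',\,\mathcal B_2(r)\Big)'.
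$$
The components of $f$ are almost surely linearly independent on every interval. Let $c(r)$ consist of the first $d+s+1$ entries of $(\int_0^1ff')^{-1}\int_r^1f$. The continuous mapping theorem gives, jointly,
$$
G_T^{-1}(\hat\beta-\beta)\Rightarrow\psi=\int_0^1c\,d\mathcal B_1,\qquad G_T^{-1}\hat VG_T^{-1}\Rightarrow\int_0^1cc' .
$$
The partial sums of the VAR input converge to $\tilde X(r)=(\mathcal B_1(r)-\int_0^r\mathcal J'\psi,\ \mathcal B_2(r))'$.

Since $E|x_t-x_{t'}|^4\le C|t-t'|^2$, Kolmogorov's criterion shows that Example 1 applies with any $\kappa<1/4$. Theorem 1, with sample size $T_1$ and $X(r)=\tau^{-1/2}\tilde X(\tau r)$, gives
$$
\mathcal W\Rightarrow\mathcal W_\infty=(\mathcal H_X)_{11}\,(R\psi)'\Big(R\int cc'\,R'\Big)^{-1}R\psi .
$$

Put $\chi=(\int\mathcal{JJ}')^{-1}\int\mathcal J\,d\mathcal B_1$ and $\mathcal B^\perp(r)=\mathcal B_1(r)-\int_0^r\mathcal J'\chi$. Given $\mathcal B_2$, these are independent, and $\chi$ is a nondegenerate Gaussian vector. Because $\int c\mathcal J'=I$, both $\psi-\chi$ and $X$ are functions of $(\mathcal B^\perp,\mathcal B_2)$. Conditioning on this pair shows that there are no atoms in $(0,\infty)$, which proves (a).

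Now let $\tau<1$. Given $\mathcal B_2$ and $\mathcal B_1|_{[0,\tau]}$, the vector $\psi$ is Gaussian with nonsingular covariance $\int_\tau^1cc'$. The joint law of $(\mathcal B_2,\mathcal B_1|_{[0,\tau]},\psi)$ is therefore absolutely continuous with respect to Wiener measure times Lebesgue measure.

For fixed $(\mathcal B_2,\psi)$, the path $\int_0^r\mathcal J'\psi$ is a Cameron–Martin shift. So the law of $X$ is absolutely continuous with respect to Wiener measure, and Theorem 2(b) gives $\mathcal W_\infty>0$. The actual and simulated statistics have the same continuous limit law, and (b) follows. ∎

## Appendix B: Additional Proofs

### B.1 Proof of Lemma 1

**(a)** Put $a_i=\sum_{t'<t}(z\bar z_i)^{t'}$. Then $p(z)=T^{-1}\sum_ip_ia_i$, and
$$
(1-r^2)|a_i|^2/T\le CL/(L^2+|i-j|^2).
$$
The Cauchy–Schwarz inequality gives the first upper bound, and the second is immediate. For the lower bounds, use the test polynomial $w\mapsto u^*\sum_{t'<t}(\bar zw)^{t'}$, with $z=z_j$ for the second.

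**(b)** Put $r=1-1/m$ and $N=(1-r^2)K_t(z,z)$. For $t\le i\le t+2m$, define
$$
f_i=F_i(z)N^{-1/2},\qquad \beta_i=B_i(z)N^{-1/2},\qquad x_i=(1-r)N^{-1/2}K_i(z,w)u,\qquad h_i=|F_i(w)u|^2 .
$$
By (A.3), we have $I\preceq f_i^*f_i-\beta_i^*\beta_i\preceq\Delta I$ and $\sum_{t\le i<t+2m}\|\beta_i\|^2\le\nu\Delta m$. Moreover,
$$
x_i=(f_i-O_i^*\beta_i)^*F_i(w)u,\qquad x_{i+1}-x_i=m^{-1}\beta_i^*B_i(w)u,
$$
with $O_i$ unitary.

Let $\sigma_i=\sqrt\Delta+2\|\beta_i\|$, so that $\sum_{t\le i<t+2m}\sigma_i^2\le C\Delta m$. The singular values of $f_i-O_i^*\beta_i$ lie in $[1/\sigma_i,\sigma_i]$. Hence
$$
|x_i|/\sigma_i\le\sqrt{h_i}\le\sigma_i|x_i|,\qquad |x_{i+1}|\le(1+\sigma_i^2/m)|x_i| .
$$
In particular, $|x_{i'}|\le e^{C\Delta}|x_i|$ for $i\le i'$. Using Cauchy–Schwarz for the lower bound, we obtain
$$
e^{-C\Delta}m|x_{t+m}|^2\le\sum_{i=t}^{t+m-1}h_i\le e^{C\Delta}m|x_t|^2,\qquad \sum_{i=t+m}^{t+2m-1}h_i\le e^{C\Delta}m|x_{t+m}|^2 .
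$$
Since $h_i=u^*(K_{i+1}-K_i)u$, both claims follow.

**(c)** Put $\mu=\bar zz_j=|\mu|e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Take $m_0=\lceil1/(1-|\mu|)\rceil$ if $1-|\mu|\ge|\theta|$, and $m_0=[\pi/|\theta|]$ otherwise. Then $m_0\le C/|z-z_j|$ and $|1-\mu^{m_0}|\ge1/2$. Iterating (A.3) gives
$$
(1-\mu^{m_0})K_k(z,z_j)=\sum_{i=k-m_0}^{k-1}\Big[\mu^{k-1-i}F_i(z)^*F_i(z_j)-\mu^{m_0}B_i(z)^*B_i(z_j)\Big].
$$
Both $\sum|z|^{2(k-1-i)}F_i(z)^*F_i(z)$ and $\sum B_i(z)^*B_i(z)$ are dominated by $K_k(z,z)$. Cauchy–Schwarz and the monotonicity of $E_j$ finish the proof. ∎

### B.2 Proof of Lemma 2

For given weights $W$, call the pair $(i,\ell)$ *bad* if some $p\in\mathcal P^{(3)}$ violates
$$
\sum_j|p_j|^2\le e^{3\ell}\Big(\sum_{|j-i|\le\ell^{3/2}}p_jW_jp_j^*+\sum_{|j-i|>\ell^{3/2}}|p_j|^2\Big).\tag{B.1}
$$

*Step 1: Bad pairs are rare.* For $W_j=\zeta_j\zeta_j^*$ and $\ell\le\ell^*=[\frac14\log T]$, we show that
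$$
P\big(\mathcal T,\ (i,\ell)\text{ is bad}\big)\le Ce^{-\ell^{3/2}}.\tag{B.2}
$$
We may take $\ell$ large. Let $\mathcal I$ be the union of the window in (B.1) and its mirror image, so that $N=|\mathcal I|\le6\ell^{3/2}$. By (A.2), we may assume $\max_{\mathcal I}|\zeta_j|\le\ell$.

If $(i,\ell)$ is bad, then some $p\in\mathcal P^{(3)}$ with real coefficients satisfies
$$
\sum_j|p_j|^2=e^{2\ell},\qquad \sum_{\mathcal I}|p_j\zeta_j|^2+\sum_{\mathcal I^c}|p_j|^2<1.\tag{B.3}
$$
Otherwise (B.1) would hold for real $p$, with window $\mathcal I$ and constant $e^{2\ell}$. It would extend to complex $p$, because sums over symmetric sets contain no cross terms between real and imaginary coefficient parts. Since $|p_j\zeta_j|\le\ell|p_j|$ on the mirror image, (B.1) itself would follow.

Define the *profile* $a_j=\lceil\max(0,\log|p_j|)\rceil$ and its total $a=\sum_ja_j$. The profile vanishes outside $\mathcal I$, so there are at most $(\ell+1)^N$ profiles.

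*(i) The total is large.* Let $S=\{j:a_j>\ell/2\}$ and $s=|S|$. By (B.3), $\sum_{S^c}|p_j|^2\le1+Ne^\ell$, so $S$ is not empty.

Fix $j_0\in S$. For each other $j\in S$, choose an integer $h_j\le T/(4s)$ with $|z_{j_0}^{h_j}-z_j^{h_j}|\ge c/s$. The polynomial $P=p\prod_j(z^{h_j}-z_j^{h_j})$ has degree less than $3T/4$, so $|P_{j_0}|^2\le\frac34\sum_j|P_j|^2$. It vanishes on $S\setminus\{j_0\}$, and hence $|P_{j_0}|^2\le3\cdot4^s\sum_{S^c}|p_j|^2$.

Summing over $j_0$ gives $e^{2\ell}\le(Cs)^{2s+1}(1+Ne^\ell)$. Therefore $s\ge c\ell/\log\ell$ and $a\ge c\ell^2/\log\ell$.

*(ii) A net.* Fix a profile, and put $\rho=1-\nu(b+3\eta)>0$. The polynomials with this profile and $\sum_{\mathcal I^c}|p_j|^2<1$ satisfy $\sum_je^{-2a_j}|p_j|^2\le N+1$.

Diagonalize this form on the real polynomials, relative to $\sum_j|p_j|^2$. Let $\mu_l\le1$ be the eigenvalues and $p^{(l)}$ the orthonormal eigenvectors. At most $2\nu N$ eigenvalues differ from one. Jensen's inequality gives $\log\mu_l\ge-2\sum_ja_j|p_j^{(l)}|^2$. Also $\sum_l|p_j^{(l)}|^2\le1-\rho$ for each $j$. Thus $\prod_l\mu_l^{-1/2}\le e^{(1-\rho)a}$.

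Cut each coordinate with $\mu_l<1$ into unit intervals. This divides the polynomials into at most $(CN)^{\nu N}e^{(1-\rho)a}$ classes of diameter at most $C\sqrt N$. Choose a nonrandom representative from each class. If (B.3) holds, then some representative $\tilde p$ satisfies
$$
|\tilde p_j\zeta_j|\le\ell^2\quad\text{for all }j\in\mathcal I.\tag{B.4}
$$

*(iii) A small-ball bound.* Fix $\tilde p$, and let $\tilde p_j^{\,\xi}$ consist of the first $n$ entries of $\tilde p_j$. Put $\mathcal I'=\{j:e^{a_j}\ge6\ell^2\}$. Together with $|\zeta_j|\le\ell$, (B.4) forces $|\tilde p_j^{\,\xi}|\ge e^{a_j}/(12\ell)$ on $\mathcal I'$.

Let $v_j$ be the unit vector in the direction of $\tilde p_j^{\,\xi}\mathcal C(z_j)$. Then (B.4) confines $v_j\tilde e_j$ to a fixed disc of radius $C\ell^3e^{-a_j}$. For $j\in\mathcal I'$, define the real variable
$$
U_j=\begin{cases}\sqrt2\operatorname{Re}(v_j\tilde e_j),&0<j<T/2,\\ \sqrt2\operatorname{Im}(v_j\tilde e_j),&-T/2<j<0,\\ v_j\tilde e_j,&j=-j\text{ in }\mathbb Z_T.\end{cases}
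$$
Each $U_j$ lies in a fixed interval of length $\delta_j=C\ell^3e^{-a_j}\ge T^{-1/4}$.

We have $U_j=T^{-1/2}\sum_tc_{jt}'e_t$, where $|c_{jt}|\le\sqrt2$ and the arrays $(T^{-1/2}c_{jt})_t$ are orthonormal. The characteristic function of $e_t$ is at most $e^{-|\cdot|^2/4}$ in modulus near zero. Hence $|Ee^{\mathrm i\theta'U}|\le e^{-|\theta|^2/4}$ whenever $\max_j|\theta_j|\le T^{1/4}$.

By the inequality of Esseen (1966), the probability of a box with sides $\delta_j$ is at most
$$
C^N\prod_j\delta_j\int_{|\theta_j|\le1/\delta_j}|Ee^{\mathrm i\theta'U}|\,d\theta\le(C\ell^5)^Ne^{-a}.
$$
A union bound over profiles and representatives gives $\exp(C\ell^{3/2}\log\ell-c\rho\ell^2/\log\ell)$. This proves (B.2).

*Step 2: Patching.* This step is deterministic and applies to any $W$. For a large constant $\bar\omega$, define
$$
\omega_i=\bar\omega+\sum_{i'}\sum_{\ell\le\ell^*}\frac{e^{3\ell}\,1\{(i',\ell)\text{ is bad}\}}{(1+|i-i'|)^2}.\tag{B.5}
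$$
Note that $\omega_i\le\omega_j(1+|i-j|)^2$. Suppose $\max_i\omega_i\le\sqrt T$, and put $\ell_i=[\frac13\log\omega_i]+1$. Then $\ell_i\le\ell^*$ and $e^{3\ell_i}>\omega_i$, so $(i,\ell_i)$ is not bad.

Take a nonzero smooth $\varphi\ge0$, supported in $(0,\eta/2)$, whose Fourier transform is $O(e^{-|x|^{3/4}})$. Such a function exists by Ingham (1934). Put $\psi(z)=T^{-1}\sum_t\varphi(t/T)z^t$. Poisson summation gives $|\psi(z_j)|\le Ce^{-|j|^{3/4}}$ and $\psi(1)\ge c$.

For $p\in\mathcal P^{(2)}$, apply (B.1) at $(i,\ell_i)$ to $p(z)\psi(z\bar z_i)$:
$$
c\,\frac{|p_i|^2}{\omega_i}\le\sum_j|\psi(z_{j-i})|^2p_jW_jp_j^*+\sum_{|j-i|>\ell_i^{3/2}}|\psi(z_{j-i})|^2|p_j|^2 .
$$
In the last sum,
$$
|\psi(z_{j-i})|^2\le Ce^{-\ell_i^{9/8}}e^{-|j-i|^{3/4}}\le o(1)\,\omega_j^{-1}(1+|j-i|)^2e^{-|j-i|^{3/4}},
$$
where $o(1)\to0$ as $\bar\omega\to\infty$. Summing over $i$ and absorbing this term gives
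$$
\|p\|_\omega\le C\|p\|_W\qquad\text{on }\mathcal P^{(2)},\tag{B.6}
$$
with $C$ independent of $W$.

Now take $W_j=\zeta_j\zeta_j^*$. By (B.2) and Minkowski's inequality, $\omega_i1_{\mathcal T}$ has bounded moments of all orders. Thus $\max_i(1+|i|)^{-\varepsilon}\omega_i=O_p(1)$ for every $\varepsilon>0$, and (B.6) holds with probability tending to one.

*Step 3: Residuals.* Let $\chi=((1-z^h)/2)^s$. Truncate the power series of $1/\chi$ after $D=\lceil(b+3\eta/2)T/h\rceil$ powers of $z^h$. The absolute coefficients of the truncation sum to at most $2^s\binom{D+s}{s}\le C2^{2s+T/h}$.

The product of this truncation with $p\chi$ equals $p$ plus terms with degrees between $(b+3\eta/2)T$ and $(2b+7\eta/2)T$. Since $2b+4\eta<1$, a fixed smooth periodic cutoff of the coefficients recovers $p$. The cutoff acts on $(p_j)$ as convolution with a kernel of order $(1+|j|)^{-4}$. This is bounded for $\|\cdot\|_\omega$, which proves (A.5).

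Next, (A.1) gives $\omega_j|\hat\zeta_j-\zeta_j|^2\le O_p(1)(1+|j|)^{-\kappa}$. By (B.6), there are $\Lambda,A=O_p(1)$ such that
$$
\|p\|_\omega^2\le C\|p\|_{\hat W}^2+\frac AT\sum_{|j|\le\Lambda}\frac{|p_j|^2}{\omega_j}\qquad\text{on }\mathcal P^{(2)} .
$$
Apply this to $p\chi$ with $h=[\eta T/(2s)]$. We have $|\chi|\le1$ on the circle, and $|\chi(z_j)|\le(\pi\Lambda/s)^s$ for $|j|\le\Lambda$. With (A.5), this gives
$$
C^{-s}\|p\|_\omega\le C\|p\|_{\hat W}+\sqrt A\,(\pi\Lambda/s)^s\|p\|_\omega .
$$
Choosing $s$ large in terms of $\Lambda$ and $A$ absorbs the last term. ∎

### B.3 Proof of Lemma 3

Since $\varrho\le1$, we may take $\lambda$ large. Put $\Lambda_j=\lambda+|j|$. Let $\varepsilon>0$ be sufficiently small in terms of $\kappa$ and the constant $\delta$ found in Step 1. Until Step 4, we use the regularized weights
$$
W_j=\zeta_j\zeta_j^*+\Lambda_j^{-\varepsilon}I_\nu .
$$
Let $\phi$ be a column of $\sqrt{1-r^2}\,V_a(r)$, and let $\psi$ be a column of $\sqrt{1-s^2}\,V_{a'}(s)$, where $a\ne a'$. Define
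$$
Q=\phi^*\Gamma^{-1}\psi,\qquad G_\phi(j)=T^{-1/2}V(z_j)^*\Gamma^{-1}\phi,\qquad \mathsf k(j,j')=T^{-1}K_k(z_j,z_{j'}).
$$
Reversing the coefficients of a polynomial interchanges $V$ and $V_3$, and replaces $W_j$ by $W_{-j}$. Lemma 1(a) and (c) therefore apply to $V_3$ as well.

The regularization, with the proof of Lemma 1(a), gives the deterministic bounds
$$
\sum_j\Lambda_j^{-\varepsilon}|G_\phi(j)|^2\le\phi^*\Gamma^{-1}\phi\le C\lambda^\varepsilon,\qquad \|\mathsf k(j,j)\|\le\Lambda_j^\varepsilon,\tag{B.7}
$$
and likewise for $\psi$. The differential of $Q$ is
$$
dQ=-\sum_jG_\phi(j)^*\,dW_j\,G_\psi(j).\tag{B.8}
$$

*Step 1: No single frequency matters.* Let $e_t$ be Gaussian. For $\theta\in[0,1]$, replace $\tilde e_j$ by $\sqrt\theta\,\tilde e_j+\sqrt{1-\theta}\,\tilde e_j^{\circ}$. Here the $\tilde e_j^\circ$, $j\in\mathbb Z_T$, are independent standard complex Gaussian vectors. Distinct pairs $\{j,-j\}$ remain independent. On a window disjoint from its mirror image, the law does not depend on $\theta$, so (B.2) holds there. All bounds in this step are uniform in $\theta$.

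Define $\omega$ by (B.5). The regularization implies that $(i,\ell)$ can be bad only if $e^{3\ell}\le C\Lambda_i^\varepsilon$. Hence (B.6) always holds.

Let $\sigma\in(4\varepsilon,1/8]$ and $\Lambda_j^\sigma\le L\le T$. We split the contribution of the bad pairs to $D(j,L)$ into two parts.

- Windows that meet their mirror image are centred within a logarithmic distance of $0$ or $T/2$. They contribute at most $C\lambda^{3\varepsilon}/L+CT^{3\varepsilon-\sigma}$, which is at most one for large $\lambda$.
- The other windows at level $\ell$ contribute $e^{3\ell}$ times a weighted sum of indicators. The weights have bounded sum and Euclidean norm $O(L^{-1/2})$. The indicators split into $O(\ell^{3/2})$ classes of independent variables.

By (B.2) and the Marcinkiewicz–Zygmund inequality, the centred contribution of level $\ell$ has $L^p$ norm at most $C_pe^{3\ell}\ell^{3/2}e^{-\ell^{3/2}/p}L^{-1/2}$. This is summable in $\ell$, and so are the means. The terms $\|W_i\|\le|\zeta_i|^2+1$ are handled in the same way. Thus
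$$
P\big(D(j,L)>C_0\big)\le C_pL^{-p/2}\qquad\text{for every }p\ge2,
$$
where $C_0$ does not depend on $\sigma$, $\varepsilon$ or $p$.

By Lemma 1(a) and (b), there is $\delta\in(0,1/2]$, determined by $C_0$, such that $E_j(m)\le2^{-\delta}E_j(2m)$ whenever $D(j,T/m)\le C_0$ and $m\le\eta T/2$. Fix $\sigma=\delta/8$, and iterate over the dyadic $m\le T\Lambda_j^{-\sigma}$.

We obtain events $\mathcal G_j$, with $P(\mathcal G_j^c)\le C\Lambda_j^{-10}$, on which
$$
|\zeta_j|\le\Lambda_j^\varepsilon,\qquad E_j(m)\le C\Lambda_j^\varepsilon\,(m\Lambda_j^\sigma/T)^\delta\quad\text{for all }m\le k .
$$
Lemma 1(c) and (B.7) now give, on $\mathcal G_j\cap\mathcal G_{-j}$,
$$
|G_\phi(j)|^2+|G_\psi(j)|^2\le C\Lambda_j^{-3\delta/4},\qquad
\|\mathsf k(j,-j)\|\le C\Lambda_j^{\varepsilon-\delta^2/16}\ \text{ if }|2j|\ge\Lambda_j^{2\sigma}.\tag{B.9}
$$
In the sums below, the complements of these events contribute $O(\lambda^{-2})$, by (B.7).

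*Step 2: The Gaussian case.* For $\theta=1$, the Gaussian Poincaré inequality and (B.7)–(B.9) give
$$
\operatorname{Var}Q\le C\sum_jE\,|G_\phi(j)|^2|G_\psi(j)|^2|\zeta_j|^2\le C\lambda^{-3\delta/4+C\varepsilon}.
$$
If $\{a,a'\}=\{1,2\}$, then changing the sign of all $e_t$ changes the sign of $Q$. In that case $EQ=0$.

Otherwise we may take $a\le2$ and $a'=3$. We first compare $\theta=1$ with $\theta=0$. The covariance of the underlying Gaussian vector is affine in $\theta$, and its derivative couples only $j$ with $-j$. Gaussian interpolation and differentiation of (B.8) give
$$
\Big|\frac d{d\theta}E_\theta Q\Big|\le C\sum_jE_\theta\,|G_\phi(j)|\,|G_\psi(-j)|\,\Big(\|\mathsf k(j,-j)\|\,|\zeta_j|\,|\zeta_{-j}|+1\{j=-j\}\Big).
$$
By (B.7), (B.9) and Cauchy–Schwarz, the terms with $|2j|\ge\Lambda_j^{2\sigma}$ total at most $C\lambda^{C\varepsilon-\delta^2/16}$. The remaining indices comprise $O(\lambda^{\delta/4})$ points near $0$ and $O(T^{\delta/4})$ points near $T/2$. By (B.9), they total at most $C\lambda^{C\varepsilon-\delta/2}$.

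For $\theta=0$ we use a rotation. Let $Q^+$ be computed with the weights $W_{j+1}$. The sequences $(\tilde e_{j+1})$ and $(\tilde e_j)$ have the same law. Replacing $\mathcal C(z_{j+1})$ by $\mathcal C(z_j)$ and $\Lambda_{j+1}$ by $\Lambda_j$ changes the norm by a relative amount $O(\lambda^{-1}+T^{\varepsilon-1}\max_j|\tilde e_j|)$. By (B.7), it follows that $|E_0Q^+-E_0Q|\le C\lambda^{-1/2}$.

On the other hand, $Q^+=(U\phi)^*\Gamma^{-1}(U\psi)$, where $U=\operatorname{diag}(z_1^tI_\nu)_{t<k}$. The vectors $U\phi-\phi$ and $U\psi-z_1^{k-1}\psi$ have Euclidean norm $O(1/\lambda)$. Their discrete Fourier transforms $\hat v_j$ satisfy $T^{-1}\sum_j\Lambda_j^{1/2}|\hat v_j|^2\le C\lambda^{1/2}$. By Hölder's inequality, their $\Gamma^{-1}$-norms are $O(\lambda^{-1+C\varepsilon})$.

Hence $Q^+=z_1^{k-1}Q+O(\lambda^{-1/2})$. Since $z_1^{k-1}\to e^{2\pi\mathrm ib}\ne1$, we conclude that $|E_0Q|\le C\lambda^{-1/2}$.

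For Gaussian $e_t$, we have now shown that
$$
E|Q|^2\le C\lambda^{-\delta^2/10},\qquad \max_jE|G_\phi(j)|^2\le C\lambda^{-3\delta/4}.\tag{B.10}
$$

*Step 3: General innovations.* The derivative of $\zeta_j$ with respect to a single $e_t$ is $O(T^{-1/2})$, uniformly in $j$. Because of the regularization, the first two derivatives of $\Gamma$, multiplied on both sides by $\Gamma^{-1/2}$, are $O(T^{(\varepsilon-1)/2})$ and $O(T^{\varepsilon-1})$. The third derivative vanishes.

The third derivatives of $|Q|^2$ and $|G_\phi(j)|^2$ in $e_t$ are therefore bounded by $CT^{-3/2+C\varepsilon}$. Replace the $e_t$ by Gaussian vectors one at a time, as in Lindeberg's method (Chatterjee, 2006). This changes the expectations by $O(T^{-1/2+C\varepsilon})$. Thus (B.10) holds under Assumption 1.

*Step 4: Residuals and removal of the regularization.* Put $\varepsilon'=\varepsilon/10$, and let $\omega$ and $A_T$ be as in Lemma 2. Let $\mathcal A_T$ be the event on which, for all $j$,
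$$
|\hat\zeta_j-\zeta_j|\le M'(1+|j|)^{-\kappa},\qquad |\zeta_j|^2+|\hat\zeta_j|^2+A_T^2\omega_j\le M'(1+|j|)^{\varepsilon'} .
$$
This event does not depend on $\lambda$. Its probability is at least $1-\gamma$ for large $M'$ and $T$.

Let $\bar Q$ and $\bar G_\psi$ be computed with the weights $\hat W_j+\Lambda_j^{-\varepsilon}I_\nu$. They also satisfy (B.7). On $\mathcal A_T$, the resolvent identity gives
$$
|\bar Q-Q|\le C\sum_j(1+|j|)^{\varepsilon'-\kappa}\,|G_\phi(j)|\,|\bar G_\psi(j)| .
$$
Split the sum at $|j|=\lambda^{\delta/8}$. By (B.10), the lower part has expectation at most $C\lambda^{C\varepsilon-\delta/4}$. By (B.7) and Cauchy–Schwarz, the upper part is at most $C\lambda^{C\varepsilon-\kappa\delta/8}$. For small $\varepsilon$, we therefore have $E[|\bar Q|1_{\mathcal A_T}]\le C\lambda^{-\varepsilon}$.

Finally, let $\hat Q$ and $N_{aa}$ be computed with the data weights $\hat W$. On $\mathcal A_T$, Lemma 2 shows that the regularization adds at most $C\lambda^{\varepsilon'-\varepsilon}\|p\|^2_{\hat W}$ to the squared norm. Lemma 1(a) shows that the eigenvalues of $(1-r^2)N_{aa}(r,r)$ lie in $[c\lambda^{-2\varepsilon'},C\lambda^{2\varepsilon'}]$, and the same holds at $s$.

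Hence $|\hat Q-\bar Q|\le C\lambda^{3\varepsilon'-\varepsilon}$ on $\mathcal A_T$, and
$$
E[\varrho(r,s)1_{\mathcal A_T}]\le C\lambda^{5\varepsilon'-\varepsilon}=C\lambda^{-\varepsilon/2}.\qquad∎
$$
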